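\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\Ret}{\mathsf{ret}}
\newcommand{\Suc}{\mathsf{s}}
\newcommand{\calM}{\mathcal{M}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\high}{high}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{The Length of the Shortest $\beta$-Reduction\\ Is a Reasonable Cost Model}}
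\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\lambda$-term can have a short reduction to normal form although leftmost
reduction takes exponentially many steps, because the short reduction simplifies
a function before copying it. Could a well-chosen order of reduction outrun
Turing machines? We show that it cannot. One deterministic algorithm computes the
normal form $u$ of every normalizing term $t$ in time polynomial in $|t|$, $|u|$,
and the length of the shortest $\beta$-reduction from $t$ to $u$. Such bounds were
known for particular strategies, and are false for L\'evy's parallel steps. The
algorithm never finds the short reduction. We prove that its existence makes the
exponentially long trace of a token machine the unfolding of a small DAG of
reusable blocks. A learner then reconstructs this trace in compressed form,
paying for distinct blocks and not for their occurrences. Hence polynomial time
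is exactly what can be decided in polynomially many $\beta$-steps, with no
restriction on the strategy.
\end{abstract}

\section{Introduction}

A time cost model is called \emph{reasonable} if it is polynomially related to
time on Turing machines \citep{SvEB84}. The obvious candidate for the
$\lambda$-calculus is the number of $\beta$-steps, but one step can copy an
arbitrarily large term, and the count depends on the strategy. \citet{ADL16}
proved that the count is reasonable for leftmost-outermost reduction. The
quantity that belongs to the term itself is
\[
\beta(t):=\min\{k:\ t\text{ reaches its normal form in $k$ $\beta$-steps}\},
\]
and it can be exponentially smaller than the leftmost count
(Appendix~\ref{app:example}). This paper answers the following question:
\emph{can the normal form of $t$ be computed in time polynomial in $\beta(t)$ and
the sizes of input and output, or does some strategy gain a superpolynomial
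advantage over Turing machines?}

There are reasons to expect an advantage. No computable one-step strategy is
always shortest \citep[Section~13.5]{Bar84}. L\'evy's optimal reduction
\citep{Levy80} avoids this obstacle by contracting whole families of redexes at
once, but the cost of its steps is not elementary \citep{AM01}.

Our approach parallels the analysis of theorem provers by \citet{SAU26}. They
regard a flat proof trace as the unfolding of a latent DAG of reusable blocks.
In their bounds, a learner that models the DAG is charged once per block, while a
flat learner is charged once per occurrence. We view evaluation similarly.
The flat trace is the run of a token machine on $t$, and the latent DAG is
supplied by the unknown shortest reduction. Three properties make the trace
learnable:
\begin{itemize}
\item it is assembled from polynomially many distinct blocks;
\item all occurrences of a block act on the same data, apart from polynomially
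many subtrees that the block does not inspect;
\item it never contains the same nonempty word twice in a row.
\end{itemize}

\paragraph{Why a learning argument?}
An evaluator that follows the short reduction must decide which work to do before
each copy is made, and we know no efficient way to decide this. A learner needs
only the existence of the short reduction. It guesses that the run will repeat an
earlier stretch, tests the guess in compressed form, and generalizes from the
states it has seen. The short reduction enters only in bounding its mistakes.

\paragraph{Contributions.}
\begin{itemize}
\item We show that any $\beta$-reduction gives the token trace a block
decomposition of polynomial size and width (Theorem~\ref{thm:trace}).
\item We give a deterministic algorithm that computes the final state of any
linear rewriting machine whose trace is square-free and has such a decomposition.
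The decomposition is not part of the input
(Theorems~\ref{thm:test} and~\ref{thm:learn}).
\item We deduce that the normal form $u$ of $t$ is computable in time
$\poly(|t|+\beta(t)+|u|)$, which bounds the power of all strategies at once
(Theorem~\ref{thm:main} and Corollary~\ref{cor:P}).
\end{itemize}

\paragraph{Relation to prior work.}
Earlier invariance theorems fix a strategy and implement its steps with sharing.
To our knowledge, no polynomial bound was known for the shortest reduction.
Appendix~\ref{app:related} reviews these results and credits the tools that we
borrow.

\paragraph{Notational Convention.}
The size $|t|$ is the number of nodes of $t$. A \emph{factor} of a word is a
contiguous subword. Each $\poly$ denotes a fixed polynomial, and all algorithms
are deterministic Turing machines.

\section{Lambda Terms and Linear Machines}
\label{sec:model}

This section fixes the objects to be computed and the machine whose run we learn.

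\paragraph{Terms and head data.}
A $\lambda$-term is a syntax tree in which each bound variable occurrence points
to its binder. A $\beta$-step contracts one redex, anywhere in the term. The
\emph{level} $\ell(v)$ of a node is one plus the number of argument edges on the
path from the root to $v$.

An \emph{address} is a sequence $a=(a_1,\dots,a_p)$ of positive integers, with
$p\ge0$. A closed term $u_0$ \emph{exposes} $a$ if there are subterms
\[
u_q=\lambda x_1\dots\lambda x_{n_q}.\,y\,M_1\cdots M_{m_q}\qquad(0\le q\le p),
\]
each with a variable $y$ at its head, such that $u_{q+1}$ is the $a_{q+1}$-th
argument of $u_q$ for $q<p$. The head variable of $u_q$ is bound by the
$(i_q+1)$-th leading abstraction of $u_{j_q}$, for some $j_q\le q$. We call
$(n_q,m_q,j_q,i_q)$ the \emph{head data} at $(a_1,\dots,a_q)$, and
$\mu:=\sum_{q\le p}(n_q+m_q+1)$ the \emph{spine size}. A closed normal form $u$
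exposes at most $|u|$ addresses, each with $\mu\le|u|$, and their head data
determine $u$.

\paragraph{Linear machines.}
Fix a ranked alphabet with at least two constants. A \emph{pattern} is a
first-order term in which no variable occurs twice. A \emph{rule} $l\to l'$ is a
pair of patterns with the same variables. It rewrites an instance $l\alpha$ to
$l'\alpha$, and it applies only at the root.

A \emph{linear machine} $\calM$ consists of a ground start state and finitely
many rules, no two of which apply to the same state. Its size $|\calM|$ is the
length of this description. A word of rules is \emph{executable} from a state if
its letters can be applied in order. The \emph{trace} $T$ is the word of rules
used by the maximal run. Thus a word is executable from the start state exactly
when it is a prefix of $T$.

\paragraph{The token machine.}
We use the interaction abstract machine \citep{Mac95,DR99}, in a variant of the
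presentation of \citet{ADV20}. A state is $v^\dn(\bar y;\tau)$ or
$v^\up(\bar y;\tau)$. Here $v$ is a node of a fixed term, the \emph{log} $\bar y$
is a list of $\ell(v)$ trees, and $\tau$ is a tree called the \emph{tape}. The
other symbols are the unary $\bullet,\End,\Suc,\Ret$, the binary $\cons$,
constants $z_0,z_1,\dots$, and one \emph{mark} $c_o$ for each bound occurrence
$o$. If $v$ binds $o$, then $c_o$ has arity $\ell(o)-\ell(v)$. We write
$\langle o;\bar x\rangle$ for $\Ret(c_o(\bar x))$. Tapes associate to the right,
so $\bullet\,x\cons\tau$ means $\bullet(x\cons\tau)$.

An application $v$ with function child $v_1$ and argument child $v_2$
\emph{owns} the rules
\begin{align*}
\text{(A1)}\quad v^\dn(\bar y;\tau)&\to v_1^\dn(\bar y;\bullet\tau),&
\text{(A2)}\quad v_1^\up(\bar y;\bullet\tau)&\to v^\up(\bar y;\tau),\\
\text{(A3)}\quad v_1^\up(\bar y;x\cons\tau)&\to v_2^\dn(\bar y,x;\tau),&
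\text{(A4)}\quad v_2^\up(\bar y,\Ret(x);\tau)&\to v_1^\dn(\bar y;\Ret(x)\cons\tau).
\end{align*}
An abstraction $v$ with body $v_0$ owns
\begin{gather*}
\text{(L1)}\quad v^\dn(\bar y;\bullet\tau)\to v_0^\dn(\bar y;\tau),\qquad
\text{(L2)}\quad v_0^\up(\bar y;\tau)\to v^\up(\bar y;\bullet\tau),\\
\text{(L3)}\quad v^\dn(\bar y;\End(x))\to v_0^\dn(\bar y;\End(\Suc x)).
\end{gather*}
An occurrence $o$ with binder $v$ owns
\[
\text{(V1)}\quad o^\dn(\bar y,\bar x;\tau)\to
 v^\up(\bar y;\langle o;\bar x\rangle\cons\tau),\qquad
\text{(V2)}\quad v^\dn(\bar y;\langle o;\bar x\rangle\cons\tau)\to
 o^\up(\bar y,\bar x;\tau).
\]
These are the \emph{core rules}. A free occurrence owns no rules.

\paragraph{Compressed strings.}
Traces and states may be exponentially large. We write trees in prefix notation
and store strings as straight-line programs (SLPs). These are acyclic grammars
with one production $X\to YZ$ or $X\to\text{letter}$ for each nonterminal $X$.
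The word generated by $X$ is $\val(X)$. We use the following results, which are
surveyed by \citet{Loh12}.

\begin{fact}
\label{fact:slp}
\textup{(a)} If a string is built from letters by $m$ operations, each
concatenating two earlier strings or taking a factor of one, then an SLP for it
is computable in time $\poly(m)$ \citep{Hag00}.
\textup{(b)} Given SLPs for two strings, one can test in polynomial time whether
they are equal \citep{Pla94}, and find the leftmost occurrence of one in the
other if there is one \citep{Lif07}.
\end{fact}

\section{Common Assumptions}
\label{sec:assumptions}

The argument passes through three settings. Setting~1 derives two properties of
the token trace from a short reduction. Setting~2 learns any trace with these
properties. Setting~3 combines them. Here $\calM$ is a linear machine with a
finite nonempty trace $T$.

\begin{assumption}[Square-free trace]
\label{ass:square}
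$T$ has no factor $ww$ with $w$ nonempty.
\end{assumption}

Under this assumption, distinct occurrences of a word $x$ in $T$ start more than
$|x|$ positions apart.

\begin{assumption}[Reusable blocks of size $g$ and width $W$]
\label{ass:blocks}
$T$ is generated by an acyclic grammar with one nonempty production for each
nonterminal, whose right-hand sides have total length at most $g$. Its
nonterminals are called \emph{blocks}. Each block $B$ has a pattern $p_B$ with at
most $W$ variables such that
\begin{enumerate}
\item[(i)] $\val(B)$ is executable from every ground instance of $p_B$;
\item[(ii)] whenever an occurrence of $B$ in the parse tree of $T$ begins, the
state of the run is an instance of $p_B$.
\end{enumerate}
\end{assumption}

A block is thus a lemma about the machine with $W$ parameters. Its pattern may be
exponentially large. The learner sees neither the blocks nor their patterns.

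\section{Setting 1: Short Reduction and Flat Trace}
\label{sec:one}

In Setting~1 the token machine reads the head data at one address, without
rewriting the term.

\paragraph{Trace Generation.}
Fix an address $a=(a_1,\dots,a_p)$ and the head data $(n_q,m_q,j_q,i_q)$ at its
proper prefixes. For a closed term $t$, the machine $\calM(t,a)$ starts in
$\mathrm{root}^\dn(z_0;\End(z_0))$. It has the core rules of $t$. In addition,
for each \emph{phase} $q<p$ and each node $v$ that is the root or an argument
child, it has the \emph{turning rule}
\[
v^\up\bigl(\bar y,z_{j_q};\ \bullet^{i_q}\,x\cons\bullet^{m_q}\End(\Suc^{n_q}z_q)\bigr)
\to
v^\dn\bigl(\bar y,z_{j_q};\ \bullet^{i_q}\,x\cons\bullet^{a_{q+1}-1}z_{q+1}\cons\End(z_{q+1})\bigr).
\]
No two rules apply to the same state. In particular, (A4) requires the last log
entry to begin with $\Ret$, and different phases require different constants
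$z_q$ on the tape. So $\calM(t,a)$ is a linear machine.

\begin{theorem}[Setting 1 trace structure]
\label{thm:trace}
Suppose that a closed term $t$ reduces in $k$ $\beta$-steps to a term that exposes
$a$ with spine size $\mu$, and that $\calM(t,a)$ is built from the head data of
that term. Then $|\calM(t,a)|\le\poly(|t|+\mu)$, and the machine halts in a state
\begin{equation}
\label{eq:final}
v^\up\bigl(\bar y,z_{j_p};\ \bullet^{i_p}\,x\cons\bullet^{m_p}\End(\Suc^{n_p}z_p)\bigr),
\end{equation}
where $\bar y$ and $x$ are ground and $v$ is the root or an argument child. Its
trace satisfies Assumptions~\ref{ass:square} and~\ref{ass:blocks} with
\[
g=O\bigl((k+\mu)^2\bigr),\qquad W=2k+\mu+2.
\]
\end{theorem}

The bounds do not depend on the sizes of the intermediate terms, because the token
visits only $O(k+\mu)$ nodes in each of them.

\section{Setting 2: Flat Trace and Hierarchical Learner}
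\label{sec:two}

Setting~2 concerns an arbitrary linear machine. Its main task is to test a
compressed guess for the trace.

\paragraph{Learning Protocol.}
For each nonterminal $X$ of the guess, the learner keeps examples of states from
which it has executed $\val(X)$. Two such states differ only in subtrees that
$\val(X)$ moves without inspecting. There may be exponentially many of these
subtrees, so the learner cannot make all of them variables. It merges two
descriptions only when they disagree on at most $W$ subtrees. The result is a
table of valid rules for $X$. When a state is not covered by the table, the
learner executes the two halves of $X$ and records a new example.

\begin{theorem}[Setting 2 prefix test]
\label{thm:test}
There is an algorithm that takes $\calM$, an integer $W\ge1$, and an SLP of size
$n$ for a word $w$. It returns the length of the longest common prefix of $w$ and
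$T$, and an SLP for the state after this prefix. Any answer it returns is correct.
Under Assumptions~\ref{ass:square} and~\ref{ass:blocks}, it runs in time
$\poly(|\calM|+n+g+W)$.
\end{theorem}

\paragraph{Trace Search.}
Given a known prefix $P$ of $T$, the learner uses the test to find the longest
factor of $P$ that continues the run. It appends that factor and one further
letter, and repeats.

\begin{theorem}[Setting 2 learning guarantee]
\label{thm:learn}
There is an algorithm that takes only $\calM$ and, under
Assumptions~\ref{ass:square} and~\ref{ass:blocks}, computes SLPs for the trace and
the final state in time $\poly(|\calM|+g+W)$.
\end{theorem}

\section{Setting 3: Same Term, Every Strategy}
\label{sec:three}

In Setting~3 one evaluator competes with all reductions of its input.

\paragraph{Evaluation Protocol.}
Starting with the empty address, the evaluator applies Theorem~\ref{thm:learn} to
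$\calM(t,a)$ and reads the head data from \eqref{eq:final}. These data determine
the machines for the children of $a$.

\begin{theorem}[Setting 3 normalization time]
\label{thm:main}
There is a deterministic algorithm that, given a $\lambda$-term $t$ with a normal
form $u$, outputs $u$ in time
\[
\poly\bigl(|t|+\beta(t)+|u|\bigr).
\]
Moreover, given a closed term $t$ and an address $a$, the head data at $a$ are
computable in time $\poly(|t|+k+\mu)$ whenever some $k$-step reduct of $t$ exposes
$a$ with spine size $\mu$. Neither algorithm is given the reduction or its length.
\end{theorem}

Write $\overline{x}$ for the Scott encoding of a string $x$. It is a closed normal
form of size $O(|x|+1)$.

\begin{corollary}[Strategy-free invariance]
\label{cor:P}
Let $f$ be a function on strings with polynomially bounded output length. Then $f$
is computable in polynomial time if and only if there is a closed term $F$ such
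that, for every $x$, some $\beta$-reduction of length polynomial in $|x|$ leads
from $F\,\overline{x}$ to $\overline{f(x)}$.
\end{corollary}

The reductions may be chosen separately for each input, even noncomputably. In
particular, the bound covers innermost strategies that normalize a function body
before substituting the function.

\section{Discussion and Conclusion}

We asked whether the freedom to choose redexes gives the $\lambda$-calculus more
than polynomial power. It does not, because every saving made by a sequential
reduction appears as reusable structure in one fixed trace, and that structure can
be learned. Together with input and output size, $\beta(t)$ is a reasonable cost
model. The number of L\'evy's parallel steps is not, so the two measures behave
very differently.

The result has three limits. The evaluator does not produce a short reduction. Its
polynomial is large, and we have not optimized it. Finally, an explicit output
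must be charged for its size, since $|u|$ can be exponential in $|t|+\beta(t)$.
For large outputs we give local access through the second part of
Theorem~\ref{thm:main}. We do not give a shared representation of the whole normal
form, as \citet{ADL16} do for leftmost reduction.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Reasonable strategies.}
Polynomial simulations are known for weak call-by-value \citep{BG95}, head
reduction \citep{ADL12}, leftmost-outermost reduction \citep{ADL16}, and strong
call-by-value \citep{ACS21,BCD21}. These are the closest earlier results. Each
bound is in terms of the steps of its own strategy. \citet{Acc18} discusses how
the efficiency of a strategy relates to its being reasonable.

\paragraph{Optimal reduction.}
\citet{FS91} proposed measuring implementations against input size, output size,
and a minimal number of parallel steps. \citet{AM01} showed that no implementation
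is efficient relative to L\'evy's parallel steps. Theorem~\ref{thm:main} is the
positive statement for ordinary steps. For elementary and light linear logic,
\citet{GS17} bound the overhead of sharing graphs quadratically in the cost of
proof-net reduction, where copying is charged.

\paragraph{Paths and token machines.}
The token machine descends from Girard's geometry of interaction. That edges of a
reduct correspond to paths in the original term is classical \citep{ADLR94}, and
Lemma~\ref{lem:sim} is a symbolic form of the soundness argument of \citet{ADV20}.
Square-freeness of paths is an invariant of the virtual reductions of
\citet{DR93}. We prove the version that we need in Lemma~\ref{lem:square}.

\paragraph{Learning reusable structure.}
With \citet{SAU26} we share the latent DAG behind a flat trace and the accounting by
distinct blocks. Their guarantees are statistical and are not used in our proofs.
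\citet{WZ25} treat lemmas with parameters as grammar productions. \citet{FPV21}
learn compressible strings from substring queries. Our count of rounds uses the
comparison of grammars with Lempel--Ziv parsing in \citet{Ryt03}. The tables
combine memoized simulation \citep{Gos84}, generalization from examples
\citep{Plo70}, and a simple case of compressed unification \citep{GGS11}. Merging
nearby cubes is familiar from bootstrap percolation \citep{BB06}.

\section{Proofs for the Main Theorems}
\label{app:proofs}

\subsection{Setting 1: undoing one \texorpdfstring{$\beta$}{beta}-step}

A \emph{linear homomorphism} $\Phi$ replaces each symbol $f(x_1,\dots,x_m)$ by a
fixed pattern with exactly the variables $x_1,\dots,x_m$, and leaves variables
unchanged. It sends a pattern to a pattern with the same variables. It also sends
each instance of $l$ to the corresponding instance of $\Phi(l)$.

\begin{lemma}[One-step simulation]
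\label{lem:sim}
Let $t\to_\beta t'$ be a step between closed terms. Build $\calM(t,a)$ and
$\calM(t',a)$ from the same head data. There are a linear homomorphism $\Phi$ and
words $\gamma$ and $h(r)$ of rules of $\calM(t,a)$ with the following properties.
\begin{enumerate}
\item[(a)] $|\gamma|\le4$, and $\gamma$ leads from the start state of
$\calM(t,a)$ to the $\Phi$-image of the start state of $\calM(t',a)$.
\item[(b)] For each rule $r=(l\to l')$ of $\calM(t',a)$, we have
$1\le|h(r)|\le5$, and $h(r)$ rewrites $\Phi(l)$ to $\Phi(l')$.
\item[(c)] If $r$ is a core rule, then $h(r)$ begins with the rule of the same name
at the origin in $t$ of the owner of $r$. If $r$ is a turning rule, then $h(r)$
begins with a turning rule of the same phase. All other letters of $h(r)$, and all
letters of $\gamma$, are core rules owned by the application or abstraction of the
redex, or by occurrences of its variable.
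\item[(d)] $\Phi$ preserves the form \eqref{eq:final}, with the same head data.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the redex be $(\lambda x.M)N$. Call its application node $e$ and its
abstraction node $b$, and put $d=\ell(e)$. For an occurrence $o$ of $x$, let $N_o$
be the copy of $N$ that replaces it. The root of $N_o$ has level $\ell(o)$. Every
node $v$ of $t'$ has an origin $\rho(v)$ in $t$, which is a node of the same kind.

\emph{Encoding states.}
If $v$ lies in $N_o$, let $\pack_v$ act on a list by replacing the entries $\bar A$
in positions $d+1,\dots,\ell(o)$ with the single entry $\langle o;\bar A\rangle$.
When $\ell(o)=d$, this inserts an entry after position $d$. For all other $v$, let
$\pack_v$ be the identity.

If $v$ has parent $v'$, let $\kappa(v)$ be the child of $\rho(v')$ in the same
position as $v$, and put $\pack'_v=\pack_{v'}$. If $v$ is the root, let $\kappa(v)$
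be the root of $t$ and $\pack'_v$ the identity. For $\delta\in\{\dn,\up\}$ define
\[
\low\bigl(v^\delta(\bar y;\tau)\bigr)=\rho(v)^\delta(\pack_v\bar y;\tau),\qquad
\high\bigl(v^\delta(\bar y;\tau)\bigr)=\kappa(v)^\delta(\pack'_v\bar y;\tau).
\]
The homomorphism $\Phi$ translates $v^\dn$ by $\low$ and $v^\up$ by $\high$.

\emph{Encoding marks.}
Let $o'$ be an occurrence in $t'$ with binder $v$, so that $\rho(v)$ binds
$\rho(o')$. Take lists $\bar y$ and $\bar x$ of lengths $\ell(v)$ and
$\ell(o')-\ell(v)$. Then
\begin{equation}
\label{eq:pack}
\pack_{o'}(\bar y,\bar x)=(\pack_v\bar y,\ \bar x^*)
\end{equation}
for a list $\bar x^*$ built from $\bar x$ alone. If $o'$ and $v$ lie in the same
copy, or both lie outside all copies, then $\bar x^*=\bar x$. Otherwise $o'$ lies
in a copy and $v$ does not. Since substitution avoids capture, $v$ is then above
the contractum. Hence $\ell(v)\le d$, and the packing takes place within $\bar x$.
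Put $\Phi(c_{o'}(\bar x))=c_{\rho(o')}(\bar x^*)$. All other symbols are unchanged.

\emph{Connectors.}
The low and high forms coincide unless $v$ is the root of the contractum or of a
copy. Identify $M$ and $N$ with their root nodes. The machine of $t$ has the
following two-step runs, which we call \emph{connectors}:
\begin{align*}
\text{(A1)(L1)}:&\quad e^\dn(\bar y;\tau)\to^2 M^\dn(\bar y;\tau),\\
\text{(L2)(A2)}:&\quad M^\up(\bar y;\tau)\to^2 e^\up(\bar y;\tau),\\
\text{(V1)(A3)}:&\quad o^\dn(\bar y,\bar A;\tau)\to^2
   N^\dn(\bar y,\langle o;\bar A\rangle;\tau),\\
\text{(A4)(V2)}:&\quad N^\up(\bar y,\langle o;\bar A\rangle;\tau)\to^2
   o^\up(\bar y,\bar A;\tau).
\end{align*}
The first two serve at the root of the contractum, and the last two at the root of
$N_o$. If $M=x$, one connector of each kind is used. So in at most four steps the
high form of $v^\dn$ rewrites to its low form, and the low form of $v^\up$ rewrites
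to its high form. The word used depends only on $v$ and the direction. The start
state of $\calM(t,a)$ is the high form of that of $\calM(t',a)$, which gives (a).

\emph{Rules.}
For a core rule $r$, let $\hat r$ be the rule of the same name at the origin of its
owner. For a turning rule at $v$, let $\hat r$ be the turning rule of the same
phase at $\kappa(v)$, which is again the root or an argument child. We claim that
$\hat r$ rewrites $\Phi(l)$ to the tree obtained like $\Phi(l')$, except that the
root symbol is translated by the opposite form: high for $\dn$ and low for $\up$.
There are three cases.
\begin{itemize}
\item In an A- or L-rule with owner $v$, the owner appears with $\dn$ on the left
or with $\up$ on the right. Its children appear with $\up$ on the left or with
$\dn$ on the right. So the owner is always translated to $\rho(v)$, its children to
the children of $\rho(v)$, and every log by $\pack_v$. The extra last log entry of
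an argument child is not packed. The result is an instance of $\hat r$.
\item In a V-rule both sides are translated by $\low$, and \eqref{eq:pack} makes
the result an instance of $\hat r$.
\item In a turning rule both sides are translated by $\high$, which does not pack
the last log entry.
\end{itemize}
Let $h(r)$ be $\hat r$ followed by the connectors for the root symbol of $l'$. This
gives (b) and (c). The observation in the last case also gives (d).
\end{proof}

\subsection{Setting 1: absence of squares}

\begin{lemma}[No repeated cycle]
\label{lem:square}
For any $\lambda$-term and any nonempty word $w$ of its core rules, $ww$ is not
executable from any ground state.
\end{lemma}

\begin{proof}
In this proof only, rename each mark $c_o$ by the sequence of directions (body,
function, argument) that leads from the binder to $o$. This preserves
executability, and distinct occurrences of one binder still have distinct marks. It
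suffices to prove the lemma for the renamed rules. Terms may be open.

Take a counterexample $(t,w)$ with $|w|$ minimal and, subject to this, with $|t|$
minimal. Read $w$ cyclically. Every cyclic factor of length at most $|w|+1$ occurs
in $ww$. In particular, the target state symbol of each letter is the source state
symbol of the next.

\emph{Step 1: the root.}
No rule has target $\mathrm{root}^\dn$ or source $\mathrm{root}^\up$, so $w$ never
visits the root. The rules of $w$ cannot all be rules of one proper subterm.
Otherwise, after deleting the initial log entries that they leave untouched, that
subterm would be a smaller counterexample. So the root is an application and $w$
visits both of its subtrees. The only rules passing between them are (A3) and (A4)
at the root, and the cycle $w$ uses both.

\emph{Step 2: a head redex.}
After (A4) at the root, the token must descend by (A1) to the head of $t$. A free
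variable owns no rule, so
\[
t=(\lambda x.M)\,N\,N_2\cdots N_m,\qquad m\ge1.
\]
Let $e$ and $b$ be the application and abstraction of this redex, and let $t'$
result from contracting it. The word $w$ visits $b$.

Every rule owned by $e$, by $b$, or by an occurrence of $x$ has its source or its
target at $b$. A rule entering $b$ determines the top symbol of the tape: it is
$\bullet$ for (A1) and (L2), and $\cons$ for (A4) and (V1). Hence these letters
occur in the cyclic word in consecutive pairs (A1)(L1), (L2)(A2), (V1)(A3), and
(A4)(V2). These are the connectors from Lemma~\ref{lem:sim}, and at least one of
them occurs.

\emph{Step 3: excursions into $N$.}
There is no binder above $N$. So the token enters $N$ only by (V1)(A3) for some
occurrence $o$ of $x$, and leaves it only by (A4)(V2) for some occurrence $o'$.
Call the cyclic factor from an entry to the next exit, with both connectors
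included, an \emph{excursion}. Its first letter does not recur inside it, so it has
length at most $|w|$ and occurs in $ww$. Rules inside $N$ leave the second log
entry $\langle o;\bar A\rangle$ unchanged. Therefore $o'=o$, and we call $o$ the
index of the excursion. Since $w$ visits $b$, every letter inside $N$ belongs to an
excursion.

\emph{Step 4: a shorter square.}
Form $w'$ from $w$ as follows. Delete the connector letters. Replace each letter
inside an excursion of index $o$ by its copy in $N_o$, and each remaining letter by
its counterpart in $t'$. Then $|w'|<|w|$. Also $w'$ is nonempty: if $m>1$, the
letter (A3) at the root survives, and if $m=1$, the letter after it survives.

Consider the run on $ww$, and discard an incomplete connector at either end. Each
excursion meeting this run has at least one complete connector in the run. So every
state inside $N$ has a log $(y,\langle o;\bar A\rangle,\bar B)$, where $o$ is the
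index of its excursion. Send this state to the corresponding node of $N_o$, with
log $(y,\bar A,\bar B)$. Send states at $e$ to the root of the contractum, states
at an occurrence $o$ of $x$ to the root of $N_o$, and all other states not at $b$
to their counterparts, without changing their logs. Keep all directions and tapes.

The two ends of a connector have the same image. Every other step maps to a step by
the corresponding letter of $w'w'$. For V-rules this uses the renaming of marks:
contracting this redex does not change the path from any other binder to its
occurrences. Thus $w'w'$ is executable for $t'$, contradicting minimality.
\end{proof}

\subsection{Setting 1: the block decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
The bound on $|\calM(t,a)|$ is immediate. Let
$t=t_0\to_\beta\dots\to_\beta t_k$ be the reduction, and let $T_i$ be the trace of
$\calM(t_i,a)$.

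\emph{The run on $t_k$.}
Identify the subterms $u_q$ of $t_k$ with their roots. We show that phase $q$ begins
in $u_q^\dn(z_0,\dots,z_q;\End(z_q))$. For $q=0$ this is the start state. Write
$(n,m,j,i)$ for the head data of $u_q$, and $o$ for its head occurrence. The word
$(\mathrm{L3})^n(\mathrm{A1})^m(\mathrm{V1})(\mathrm{L2})^i$ leads to
\[
u_j^\up\bigl(z_0,\dots,z_j;\
\bullet^i\langle o;z_{j+1},\dots,z_q\rangle\cons\bullet^m\End(\Suc^nz_q)\bigr).
\]
If $q=p$, this state has the form \eqref{eq:final}, to which no rule applies. If
$q<p$, the turning rule applies. It is followed by
$(\mathrm{L1})^i(\mathrm{V2})(\mathrm{A2})^{a_{q+1}-1}(\mathrm{A3})$, which reaches
the first state of phase $q+1$. Hence $|T_k|=O(\mu^2)$, and $T_k$ has exactly one
turning step for each phase $q<p$.

\emph{The run on $t_0$.}
Let $\Phi_i,\gamma_i,h_i$ be given by Lemma~\ref{lem:sim} for
$t_i\to_\beta t_{i+1}$, and extend $h_i$ to words. By downward induction on $i$,
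\begin{equation}
\label{eq:unfold}
T_i=\gamma_i\,h_i(T_{i+1}),
\end{equation}
and the run ends in a state of the form \eqref{eq:final}. If a letter $r$ of
$T_{i+1}$ is executed from $s$, then the corresponding factor $h_i(r)$ is executed
from $\Phi_i(s)$. By part (c), each $T_i$ has one turning step for each phase
$q<p$. A square in $T_0$ would therefore consist of core rules, and
Lemma~\ref{lem:square} gives Assumption~\ref{ass:square}.

\emph{Few nodes are visited.}
Call a node of $t_i$ \emph{active} if it owns an A- or L-rule occurring in $T_i$.
At most $\mu$ nodes of $t_k$ are active. By part (c), each active node of $t_i$ is
the origin of an active node of $t_{i+1}$, or one of the two nodes of the redex. So
every $t_i$ has at most $I:=\mu+2k$ active nodes.

We claim that the parent of every visited node other than the root is visited and
active. This follows by induction along the run.
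\begin{itemize}
\item Rules (A1), (A3), (A4), (L1), and (L3) move to a child of their owner. The
owner is the current node or its parent, and using the rule makes it active.
\item Rules (A2), (L2), and (V1) move to an ancestor of the current node. A turning
rule stays at the current node.
\item Rule (V2) moves to an occurrence $o$ whose mark is present in the state. Only
(V1) at $o$ creates this mark, so $o$ was visited before.
\end{itemize}
Thus at most $2I+1$ nodes are visited, and their levels are at most $I+1$. The owner
of every core rule used is visited. So $T_i$ contains at most $4(2I+1)+\mu$ distinct
rules, each with at most $I+2$ variables.

\emph{Blocks.}
Put $B_{0,r}=r$. For $i\ge1$ and each rule $r$ occurring in $T_i$, introduce a block
$B_{i,r}$. For a word $x$ of such rules, let $B_i[x]$ replace each letter $r$ by
$B_{i,r}$. Take the productions
\[
B_{i,r}\to B_{i-1}[h_{i-1}(r)],\qquad
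S\to B_0[\gamma_0]\,B_1[\gamma_1]\cdots B_{k-1}[\gamma_{k-1}]\,B_k[T_k].
\]
By \eqref{eq:unfold}, $S$ generates $T_0$. The total size is
$O(kI+\mu^2)=O((k+\mu)^2)$.

Give $S$ the start state as its pattern. If $r$ has left side $l$, give $B_{i,r}$
the pattern $\Phi_0\cdots\Phi_{i-1}(l)$, which has at most $I+2$ variables.
Lemma~\ref{lem:sim}(b) holds for patterns, and rewriting is closed under
substitution. Applying it $i$ times gives condition (i) of
Assumption~\ref{ass:blocks}. The correspondence of states noted after
\eqref{eq:unfold} gives condition (ii).
\end{proof}

\subsection{Setting 2: cubes of states}

Let $w$ be a nonempty word that is executable from some ground tree, and let
$\Dom(w)$ be the set of all such trees.

\begin{lemma}[Most general rule]
\label{lem:mgr}
There is a rule $l_w\to l'_w$ such that $\Dom(w)$ is the set of ground instances of
$l_w$, and $w$ leads from $l_w\alpha$ to $l'_w\alpha$. Moreover, fix an occurrence of
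a nonempty factor $x$ in $w$. The state at its start is $l_x\theta\alpha$ for a fixed
substitution $\theta$, and each variable of $l_w$ occurs exactly once in $l_x\theta$.
\end{lemma}

\begin{proof}
For a letter, take the rule itself. For $w=w_1w_2$, rename variables apart and let
$\sigma$ be a most general unifier of $l'_{w_1}$ and $l_{w_2}$. Their common instance
is the superposition of the two patterns, which is again a pattern. Since the two
sides of a rule have the same variables, $l_{w_1}\sigma\to l'_{w_2}\sigma$ is a rule,
and it has the required property. By the same induction, $w$ is executable from the
pattern $l_w$. Every step of that execution keeps each variable exactly once, which
gives the last claim.
\end{proof}

We identify a state $l_w\alpha\in\Dom(w)$ with the tuple $\alpha$. Its
\emph{coordinates} are the variables of $l_w$, and their values are ground trees.
The \emph{distance} between two states is the number of coordinates on which they
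differ.

A \emph{cube} is a subset of $\Dom(w)$ obtained by fixing some coordinates. Its
\emph{dimension} is the number of free coordinates. The distance between two cubes is
the least distance between their points. Equivalently, it is the number of
coordinates that they fix to different values. Their \emph{hull} is the smallest cube
containing both. Its dimension is at most the sum of their dimensions plus their
distance.

For an occurrence of a factor $x$ in $w$, consider the map $\Dom(w)\to\Dom(x)$ that
gives the state at the start of $x$. By Lemma~\ref{lem:mgr}, each coordinate of $w$ is
a subtree, at a fixed position, of exactly one coordinate of $x$. Therefore:
\begin{enumerate}
\item[(P1)] the map does not increase distances;
\item[(P2)] it sends a cube of dimension at most $W$ into a cube of dimension at most
$W$;
\item[(P3)] the preimage of a cube is a cube or is empty.
\end{enumerate}

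\begin{lemma}[Few kinds of occurrence]
\label{lem:cover}
Under Assumptions~\ref{ass:square} and~\ref{ass:blocks}, let $x$ be any factor of $T$
with $|x|\ge2$. The states of the run at which occurrences of $x$ begin lie in a union
of at most $g$ cubes of dimension at most $W$.
\end{lemma}

\begin{proof}
For an occurrence of $x$, take the lowest node of the parse tree that covers it, and
let $B$ be its block. The occurrence crosses a boundary between two consecutive
symbols in the production of $B$. Classify it by $B$ and the first such boundary.
There are at most $g$ classes.

By square-freeness, at most one occurrence of $x$ in $\val(B)$ crosses a given
boundary. So all members of a class have the same offset in $\val(B)$.

Every ground instance of $p_B$ is an instance of $l_{\val(B)}$. Since there are two
distinct constants, no variable of $p_B$ can be at a position where $l_{\val(B)}$ has
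a function symbol. Hence $p_B$ is an instance of $l_{\val(B)}$, and each of its
variables lies within one coordinate. Its ground instances therefore lie in a cube of
$\Dom(\val(B))$ of dimension at most $W$. Now apply condition (ii) and (P2).
\end{proof}

A family of cubes is \emph{separated} if its members are pairwise at distance greater
than $W$. To \emph{merge} a finite family, repeatedly replace two members at distance
at most $W$ by their hull, until the family is separated. For a finite set $E$ of
states, let $\cl(E)$ be the result of merging its singletons.

\begin{lemma}[Mistake bound]
\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] If a separated family covers $E$, then every cube arising in the
computation of $\cl(E)$ lies in one of its members. Hence $\cl(E)$ does not depend on
the order of merging. If $E\subseteq E'$, each cube of $\cl(E)$ lies in a cube of
$\cl(E')$.
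\item[(b)] Let $U$ be a union of $g$ cubes of dimension at most $W$, and let
$E\subseteq U$. Then $\cl(E)$ has at most $g$ cubes, each of dimension at most $2gW$.
\item[(c)] A sequence $s_1,s_2,\dots$ in $U$ in which no $s_i$ is covered by
$\cl(\{s_1,\dots,s_{i-1}\})$ has length at most $g(2gW+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two cubes at distance at most $W$ cannot lie in different members of a separated
family. If they lie in one member, so does their hull. This proves the first claim by
induction. Apply it to two outcomes of the process for uniqueness, and to $\cl(E')$
for monotonicity.

(b) Merge the $g$ cubes that make up $U$. There are fewer than $g$ mergers, and each
raises the sum of the dimensions by at most $W$. The resulting separated family covers
$E$ and has dimensions at most $2gW$, so (a) gives the dimension bound. Two points in
the same original cube are at distance at most $W$. So the points of $E$ in one
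original cube all lie in one member of $\cl(E)$. Every member contains a point of $E$,
so there are at most $g$ members.

(c) Fix one original cube $H$. After the first sample from $H$, one member of the
closure contains all samples from $H$. By (a), this member only grows. Each further
sample from $H$ enlarges it strictly, and so raises its dimension. By (b), at most
$2gW+1$ samples come from $H$.
\end{proof}

\subsection{Setting 2: computing with cubes}

The rule $l_w\to l'_w$ is used only in the analysis. The algorithm represents a cube
$C\subseteq\Dom(w)$ by its \emph{summary}, which is this rule with the fixed
coordinates substituted. The summary has $\dim C$ variables. We store both sides in
prefix notation, together with the positions of their variables.

For cubes $C_1\subseteq\Dom(w_1)$ and $C_2\subseteq\Dom(w_2)$, let $C_1;C_2$ be the set
of states in $C_1$ from which $w_1$ leads into $C_2$. By (P3), it is empty or a cube of
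$\Dom(w_1w_2)$.

A \emph{string operation} is one of the following: creating a letter, concatenating,
taking a factor, finding a longest common prefix, or finding the end of the subtree
that starts at a given position.

\begin{lemma}[Operations on summaries]
\label{lem:ops}
A sequence of $m$ string operations takes time $\poly(m+|\calM|)$. Each of the
following tasks needs a number of string operations polynomial in the dimensions of
the cubes involved:
\begin{itemize}
\item testing whether a state lies in a cube and, if so, obtaining the values of the
free coordinates and the successor state;
\item fixing some free coordinates to given values;
\item computing the summary of $C_1;C_2$, whose dimension is at most
$\dim C_1+\dim C_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Record the operations that create strings. Whenever an SLP is needed, apply
Fact~\ref{fact:slp}(a) to this record. Longest common prefixes are found by binary
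search with equality tests. To find the end of a subtree, give each symbol its arity
minus one as its weight. The subtree ends where the sum from its starting position
first equals $-1$. Compute the total weight and the least prefix weight of each
nonterminal in an SLP for the relevant suffix. One descent then finds that position.

To unify two patterns with disjoint variables, skip their longest common prefix. If
neither mismatching symbol is a variable, unification fails. Otherwise bind the
variable to the subtree starting at the other position, skip both, and continue. Each
round consumes a variable. No variable occurs twice, so the bindings do not interact.
Applying a binding takes a constant number of string operations. Matching, renaming,
and substitution are handled in the same way.

Composing the summaries of $C_1$ and $C_2$ by unification gives a rule whose left side
has exactly $C_1;C_2$ as its ground instances, and whose right side gives their
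successors. A pattern is determined up to renaming by its ground instances. So this
rule is the summary of $C_1;C_2$.
\end{proof}

\subsection{Setting 2: the prefix test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Each nonterminal of the input SLP has a \emph{table} of cubes. If the nonterminal
generates a single rule $r$, its table is $\{\Dom(r)\}$, with summary $r$. For
$X\to YZ$, we keep a set $E_X$ of examples, initially empty, and the table is
$\cl(E_X)$. We maintain two invariants for every $s\in E_X$:
\begin{enumerate}
\item[(I1)] $s$ is the state of the run at the start of an occurrence of $\val(X)$ in
$T$;
\item[(I2)] $s\in C_Y;C_Z$ for some cubes $C_Y,C_Z$ in the tables of $Y$ and $Z$.
\end{enumerate}
By Lemma~\ref{lem:closure}(a), adding examples to any of the sets preserves (I2) for
the earlier examples.

\emph{Building the tables.}
At the start of each round, compute all tables from the bottom up. For $X\to YZ$, the
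nonempty cubes $C_Y;C_Z$ form a separated family. This follows from (P1), because the
tables of $Y$ and $Z$ are separated. The family covers $E_X$ by (I2). By
Lemma~\ref{lem:closure}(a), every merger in the computation of $\cl(E_X)$ takes place
inside one cube $C_Y;C_Z$.

Compute the summaries of these cubes and match the examples against them. Inside one
such cube, an example is an explicit list of compressed values of the free
coordinates. Distances and hulls are computed by comparing these values. Substitution
then gives the summaries of the cubes in $\cl(E_X)$.

\emph{Using the tables.}
If the table of the start symbol covers the start state, return $|w|$ and the
successor state. Otherwise descend from this pair. During the descent we hold an
occurrence of a nonterminal $X$ in the parse tree of $w$, and a state $s$ that its
table does not cover. The part of $w$ to the left of this occurrence is a prefix of $T$
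and leads to $s$.
\begin{itemize}
\item If $X$ generates a single rule, that rule does not apply to $s$. Return the
current offset and $s$.
\item If $X\to YZ$ and the table of $Y$ does not cover $s$, move to $(Y,s)$.
\item Otherwise compute the successor $s'$ of $s$ under $\val(Y)$. If the table of $Z$
does not cover $s'$, move to $(Z,s')$.
\item Otherwise add $s$ to $E_X$ and begin a new round. The new example satisfies (I1)
and (I2).
\end{itemize}
Every summary describes actual executions. Any returned answer is therefore correct,
whatever the value of $W$.

\emph{Running time.}
Assume now the two assumptions. By (I1) and Lemma~\ref{lem:cover}, all examples for
$X$ lie in a fixed union of $g$ cubes of dimension at most $W$. Each was uncovered when
it was added. By Lemma~\ref{lem:closure}(c), there are at most $ng(2gW+1)+1$ rounds. By
Lemma~\ref{lem:closure}(b), each table has at most $g$ cubes. Their dimensions are at
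most $2gW$, or at most $|\calM|$ for a single rule. So the total number of string
operations is $\poly(|\calM|+n+g+W)$, and Lemma~\ref{lem:ops} bounds the time.
\end{proof}

\subsection{Setting 2: learning the trace}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Suppose first that $W$ is known. For a known prefix $P$ of $T$, Theorem~\ref{thm:test}
gives the state after $P$. Matching this state against the rules gives the next letter,
or shows that $P=T$.

Start with the first letter of $T$. In each round, find the longest factor $Q$ of $P$
such that $PQ$ is a prefix of $T$. Replace $P$ by $PQ$, followed by the next letter if
there is one.

\emph{There are at most $g$ rounds.}
Prune the parse tree from Assumption~\ref{ass:blocks} below every occurrence of a block
except its leftmost one. The internal nodes that remain carry distinct blocks, so there
are at most $g$ leaves. The leaves split $T$ into pieces. Each piece is a letter or a
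copy of a factor that ends before the piece begins. If the position after $P$ is in a
piece of the second kind, then the rest of that piece is a factor of $P$. So every
round reaches the end of at least one more piece.

Consequently $P$ is always built by $O(g)$ operations. By Fact~\ref{fact:slp}(a), we
can compute an SLP for it of size $\poly(g)$. Remove its unreachable nonterminals.

\emph{Finding $Q$.}
If the next letter does not occur in $P$, then $Q$ is empty. Otherwise we know a
nonempty prefix $Q'$ of $Q$. Put $m=|Q'|$, and suppose that $m<|Q|$. The prefix of $Q$
of length $\min(2m,|Q|)$ is a factor of $P$ with at least two letters. It therefore has
an occurrence that crosses the middle of some production $X\to YZ$ of the SLP for $P$.
This gives an occurrence of $Q'$ in $\val(X)$ that starts within the last $2m$
positions of $\val(Y)$.

By square-freeness, each production has at most two such occurrences of $Q'$, and
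Fact~\ref{fact:slp} finds them. For each one, apply the prefix test to $P$ followed by
the suffix of $\val(X)$ that starts there. Every verified extension is a factor of $P$,
and hence a prefix of $Q$. The longest has length at least $\min(2m,|Q|)$.

Replace $Q'$ by the longest extension found, and stop when there is no improvement. At
that point $Q'=Q$. Since $|T|\le2^g$, this takes $O(g)$ iterations. In total we make
$\poly(g)$ independent calls to the prefix test, on SLPs of size $\poly(g)$.

\emph{Unknown width.}
For $J=1,2,\dots$, run the algorithm for $J$ steps with each $W\le J$. Stop when some
run has verified a prefix of $T$ after which no rule applies. Such an answer is correct
for every $W$. The run with the true width finishes in polynomial time, so the whole
search does too.
\end{proof}

\subsection{Setting 3: normalization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the second statement first. A reduct that exposes $a$ also exposes its
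prefixes, with spine size at most $\mu$. Process these at most $\mu$ prefixes in order
of length. For each one, the head data already computed define its machine. By
Theorems~\ref{thm:trace} and~\ref{thm:learn}, an SLP for the final state
\eqref{eq:final} is obtained in time $\poly(|t|+k+\mu)$. We read the new head data from
it, skipping the subtrees $\bar y$ and $x$ by Lemma~\ref{lem:ops}.

For the first statement, close $t$ by abstracting its free variables. This leaves
$\beta(t)$ unchanged and adds at most $|t|$ nodes to the input and to the normal form.
Now compute the head data at the empty address. Whenever the data at an address report
$m$ arguments, continue with its $m$ children. There are at most $|t|+|u|$ addresses.
The second statement applies to each of them with $k=\beta(t)$ and $\mu\le|t|+|u|$.
Assemble the normal form and remove the added abstractions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
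If $F$ exists, apply Theorem~\ref{thm:main} to $F\,\overline{x}$ and decode the result.
Conversely, suppose that a Turing machine computes $f$ in time $q$. \citet{DLA17}
construct a closed term $F$ such that $F\,\overline{x}$ reduces to $\overline{f(x)}$ in
$O(q(|x|)+|x|)$ steps.
\end{proof}

\section{Example: Copying before Simplifying Costs Exponentially Many Steps}
\label{app:example}

This is the $\lambda$-calculus counterpart of the duplicated lemma in \citet{SAU26}. Let
\[
\mathbf I=\lambda x.x,\qquad \mathbf D=\lambda f.\lambda x.f(fx),\qquad
t_0=\mathbf I,\qquad t_{d+1}=\mathbf D\,t_d .
\]

\paragraph{Simplifying first.}
We have $\mathbf D\,\mathbf I\to\lambda x.\mathbf I(\mathbf Ix)\to^2\mathbf I$. Working
from the inside gives $\beta(t_d)\le3d$.

\paragraph{Copying first.}
Let $c_d$ be the number of head steps that take $t_d\,X$ to its argument $X$. Then
$c_0=1$. Since $t_{d+1}X\to^2t_d(t_dX)$, we have $c_{d+1}=2c_d+2$, and so
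$c_d=3\cdot2^d-2$. For $d\ge1$, leftmost reduction normalizes $t_d$ in
\[
1+2c_{d-1}=3\cdot2^d-3
\]
steps.

\paragraph{Comparison.}
A bound polynomial in the leftmost count is exponential in $d$ on this family, while
Theorem~\ref{thm:main} gives $\poly(d)$. Always simplifying arguments first is not a
general remedy, since it diverges on $(\lambda y.\mathbf I)\,\Omega$ with
$\Omega=(\lambda x.xx)(\lambda x.xx)$. Finally, replace $t_0$ by a free variable. The
inside-out reduction still takes at most $3d$ steps, but its result has $2^d$
applications. This is why the output size appears in Theorem~\ref{thm:main}.

\end{document}
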